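# On Stationary Rules and Partially Observed Markov Chains

Claude

*Autonomous unpublished manuscript*

A controlled Markov chain with finitely many states is seen only through signals from a finite set. The decisions form a finite set, or a compact set on which the data are continuous. The cost charged at each time is the expected cost given what has been observed. We show that, for every $\varepsilon>0$, there is a nonrandomized rule, depending only on the current posterior distribution, under which the expected upper limit of the average cost along the sample path is within $\varepsilon$ of the optimal average cost. One rule serves for all priors, and no recurrence or stability assumption is made. Derman's theorem on average costs is the case of complete observation and finitely many decisions.

## 1. Introduction

Consider a system whose state $s_t$, $t=0,1,\dots$, lies in a finite set $S$ and cannot be seen. At time $t$ a decision $a_t$ is taken from a compact metric space $A$. The system then moves and emits a signal from a finite set $Y$, according to
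$$\Pr(s_{t+1}=s',\ y_{t+1}=y\mid \text{past},\ s_t=s,\ a_t=a)=M_{a,y}(s,s').$$
Decision $a$ costs $c(s,a)\in[0,1]$ in state $s$. Both $M$ and $c$ are continuous in $a$.

Let $\Delta$ be the set of probability row vectors on $S$, and write $|x|=\sum_s|x(s)|$. For a history $w=(a_0,y_1,\dots,a_{t-1},y_t)$ put $M_w=M_{a_0,y_1}\cdots M_{a_{t-1},y_t}$. If $s_0$ has distribution $p$, the posterior distribution of $s_t$, called the *belief*, is $p_t=pM_w/|pM_w|$. The expected cost given the observations is $c(p_t,a_t)$, where $c(p,a)=\sum_sp(s)c(s,a)$.

Let $C$ be the class of all procedures; these may randomize and use the whole observed history. Let $C''$ consist of the rules $a_t=f(p_t)$ with $f:\Delta\to A$ Borel. Two criteria will be considered.

*Problem 1.* Minimize
$$Q_R(p)=\limsup_{T\to\infty}E\,\frac1T\sum_{t<T}c(p_t,a_t).$$

*Problem 2.* Minimize
$$\bar Q_R(p)=E\,\bar c,\qquad \bar c=\limsup_{T\to\infty}\frac1T\sum_{t<T}c(p_t,a_t).$$

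By Fatou's lemma $Q_R\le\bar Q_R$. Problem 1 tolerates a rule under which the average is infinitely often high on every path, provided that this happens at different times on different paths. Problem 2 does not.

When the state is observed and $A$ is finite, Derman [5, Theorem 1] showed that a member of $C''$ solves Problem 1. Chitashvili [3] obtained $\varepsilon$-optimal stationary rules for compact $A$. Under partial observation, optimal members of $C''$ are known to exist under reachability or contraction conditions; see Platzman [7] and Demirci, Kara and Yüksel [4].

Without such conditions, Rosenberg, Solan and Vieille [10] constructed procedures that are $\varepsilon$-optimal for all discount factors near one. They obtained stationarity, for a given prior, when there are no signals; see also Renault [8]. Venel and Ziliotto [13] showed that nonrandomized history-dependent procedures suffice, even for sample path criteria. Chatterjee, Saona and Ziliotto [2] showed that finite memory suffices. They noted that it is not known whether the belief alone suffices (Remark 3.2 of the preprint).

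We show (i) that a single member of $C''$ is $\varepsilon$-optimal for both problems and all priors, and (ii) that for each prior some member of $C''$ is $\varepsilon$-optimal for a ratio of expected costs.

One limitation should be stated. If the cost $c(s_t,a_t)$ is observed after it is paid, the strong law for martingales shows that $\bar c$ is also the upper limit of the realized averages. Result (i) then answers the question of [2] for the criterion used there. If the costs are hidden, the expected upper limit of the realized averages can exceed $E\bar c$, and we make no claim about it.

The use of invariant measures comes from [9] and [13]. Our labellings are a form of the super-supports of [2], and the block construction in Section 2 is from that paper. Equation (5) is multiplicative in the manner of Howard and Matheson [6], and Lemma 6 is a quantitative relative of the merging theorem of Blackwell and Dubins [1]. The main further step is to choose the labelling so that the belief determines it, except near the boundary of a face of $\Delta$. The errors made near the boundary are then paid for by the decay of the smallest posterior probability.

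## 2. Sufficiency of the Class $C''$

**Theorem 1.** *For every $\varepsilon>0$ there is an $f\in C''$, taking finitely many values, such that*
$$\bar Q_f(p)\le\inf_{R\in C}Q_R(p)+\varepsilon\qquad\text{for all }p\in\Delta. \tag{1}$$

Suppose the state is observed and $A$ is finite. Starting from a known state, all beliefs are point masses, and on these there are only finitely many rules. Letting $\varepsilon\to0$ gives Derman's result.

In general $\varepsilon$ cannot be zero, as an example of the kind in [12] shows. There are no signals and the initial state is 1. "Wait" moves state 1 to state 2 with probability $1/2$ and otherwise changes nothing. "Go" sends state 1 to a bad absorbing state and state 2 to a good one. The cost is 0 in the good state and 1 elsewhere. The infimum in (1) is 0 and is not attained.

The proof occupies the rest of this section and Sections 3–5. For a function $\phi$ on $\Delta$ put
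$$P\phi(p,a)=\sum_y|pM_{a,y}|\;\phi\big(pM_{a,y}/|pM_{a,y}|\big),$$
omitting terms of probability zero. Call $\phi$ *subharmonic* if $\phi(p)\le P\phi(p,a)$ for all $p,a$. Call a probability measure $m$ on $\Delta\times A$ *invariant* if $\int P\phi\,dm=\int\phi\,dm$ for all continuous $\phi$.

Let $v_\alpha(p)$ be the minimum of $(1-\alpha)E\sum_t\alpha^tc(p_t,a_t)$. As infima of linear functions with coefficients in $[0,1]$, the $v_\alpha$ are uniformly Lipschitz. The discounted optimality equation can be written
$$v_\alpha=\min_a\,[\,c+Ph_\alpha-h_\alpha\,],\qquad h_\alpha=\frac{\alpha v_\alpha}{1-\alpha}. \tag{2}$$
The next two lemmas are essentially known [2, 9, 13]. We prove them in the form needed.

**Lemma 1.** *As $\alpha\to1$, $v_\alpha$ converges uniformly to a subharmonic function $v$, and $Q_R\ge v$ for every $R$. For each $p$ there is an invariant $m$ such that $\int c\,dm=v(p)$ and $\phi(p)\le\int\phi\,dm$ for every bounded, upper semicontinuous, subharmonic $\phi$.*

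*Proof:* Let $v$ and $v'$ be uniform limit points of the $v_\alpha$. Multiplying (2) by $1-\alpha$ shows that they are subharmonic. Along a sequence defining $v$, take a weak limit point $m$ of the measures $(1-\alpha)\sum_t\alpha^t\,\mathrm{Law}(p_t,a_t)$ of discount optimal procedures started at $p$. Then $m$ is invariant and $\int c\,dm=v(p)$. The inequality for $\phi$ holds for each of these measures, and passes to the limit by semicontinuity.

Integrating (2) gives $\int v_\alpha\,dm\le\int c\,dm$ for every $\alpha$. Hence $v'(p)\le\int v'\,dm\le v(p)$, and by symmetry $v=v'$. The Abelian theorem gives $Q_R\ge v$. ∎

A *labelling* $\gamma$ is a map from a nonempty set $\operatorname{dom}\gamma\subset S$ into $[0,1]$. A decision $a$ *preserves* $\gamma$ if, for each $y$, no state is reached through $M_{a,y}$ from two states of $\operatorname{dom}\gamma$ with different labels. In that case each signal that can occur from $\operatorname{dom}\gamma$ defines a *successor* labelling, in which each state reached inherits the label of its predecessors.

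Given a finite set $\mathcal T$ of labellings, a decision is *allowed* at $\gamma\in\mathcal T$ if it preserves $\gamma$ and all its successors lie in $\mathcal T$. We call $\mathcal T$ a *scheme* if, for every $\gamma\in\mathcal T$ and $\delta>0$, there is a procedure that starts at $\gamma$, takes only allowed decisions, and has Problem 1 cost at most $\gamma(s)+\delta$ from every initial state $s\in\operatorname{dom}\gamma$. The procedure must be the same for all these $s$. The *width* of $\mathcal T$ is the largest size of a domain.

**Lemma 2.** *Let $m$ be invariant and carried by beliefs whose supports have at most $k$ elements. For almost every belief $z$ there is a labelling $\gamma_z$ with domain $\operatorname{supp}z$, belonging to a scheme of width at most $k$, such that $\int z\gamma_z\,dm=\int c\,dm$.*

*Proof:* Write $m=\mu(dz)\sigma(da\mid z)$. Draw $z_0$ from $\mu$ and $s_0$ from $z_0$, draw $a_t$ from $\sigma(\cdot\mid z_t)$, and update $z_t$ by Bayes' rule. Then $(z_t,s_t)$ is a stationary Markov chain. By the ergodic theorem,
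$$\gamma_z(s)=\lim_T\frac1T\sum_{t<T}E[c(s_t,a_t)\mid z_0=z,\ s_0=s]$$
exists almost everywhere and has the required integral. The process $\gamma_{z_t}(s_t)$ is a bounded stationary martingale, so it is constant in time.

Take a set $\Omega$ of beliefs, of full measure and absorbing for $z_t$, on which these statements and the bound on supports hold. For $z\in\Omega$, only finitely many labellings $\gamma_{z'}$, $z'\in\Omega$, have all their values in the range of $\gamma_z$. They form a scheme: for $\gamma_{z'}$, use $\sigma$ with the beliefs computed from $z'$. ∎

*Reduction to finite $A$.* For finite $A_0\subset A$, let $v_{A_0}$ be the function of Lemma 1 when decisions are restricted to $A_0$. The infimum $v^*$ of these functions is Lipschitz and subharmonic.

Fix a scheme and $\delta>0$. For large $L$, each of its labellings $\gamma$ has an $L$-step procedure with allowed decisions whose expected average cost is at most $\gamma(s)+2\delta$ from each $s\in\operatorname{dom}\gamma$. By Carathéodory's theorem this procedure may be taken to be a mixture of finitely many nonrandomized ones, so that it uses finitely many decisions. Concatenate such blocks, choosing each according to the current labelling. Since labels are preserved, this shows that $v^*(z)\le z\gamma$ whenever $\operatorname{supp}z\subset\operatorname{dom}\gamma$.

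Lemmas 1 and 2 now give $v^*\le v$. By Dini's theorem some $v_{A_0}$ is uniformly close to $v$. We may therefore assume from now on that $A$ is finite.

## 3. Reduction to a Local Problem

Fix $\varepsilon\in(0,1)$, and call the nonnegative integer multiples of $\varepsilon$ *levels*. Let $\kappa\in(0,1/2]$ be a lower bound for the positive entries of the $M_{a,y}$, and put $\nu=\varepsilon/\log(1/\kappa)$. Let $\ell(p)$ be the least positive coordinate of $p$. Under every procedure,
$$\ell(p_{t+1})\ge\kappa\,\ell(p_t),\qquad\text{so that}\qquad \ell(p_t)^\nu\ge e^{-\varepsilon t}\ell(p_0)^\nu. \tag{3}$$

For a level $\theta$ and a number $H\ge0$, put $G_0=0$ and $G_{n+1}=[\min_a(c-\theta+PG_n)]^+$, replacing any value above $H$ by $\infty$. Let $G$ be the increasing limit, and let $Z=Z(\theta,H)$ be the Borel set where $G$ is finite. This set grows with $H$. At each $p\in Z$ there is a decision, which we call *safe*, such that
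$$c(p,a)+PG(p,a)\le\theta+G(p). \tag{4}$$
A safe decision keeps the belief in $Z$, where $0\le G\le H$.

Given also a continuous function $h$ on $\Delta$, put $\rho=(c+Ph-h-\theta)^+$. For $b>0$, let $J_b$ be the least nonnegative solution of
$$J=0\ \text{ on }Z,\qquad J=\min\Big\{1,\ b^2\ell^{\,b\nu}+\min_a e^{b(\rho+b)}PJ\Big\}\ \text{ off }Z. \tag{5}$$
It is the increasing limit of the iterates starting from zero, and hence is Borel.

Put $\Lambda_t=\exp\sum_{j<t}b\,(\rho(p_j,a_j)+b)$. Take any procedure, and stopping times $\tau,\tau_0$ such that $p_{\tau_0}\in Z$ whenever $\tau_0<\tau$. Induction on the iterates gives
$$J_b(p)\le E\Big[\Lambda_\tau1_{\{\tau<\infty\}}+b^2\sum_{t<\tau\wedge\tau_0}\Lambda_t\,\ell(p_t)^{b\nu}\Big]. \tag{6}$$

A *certificate* is a quadruple $(\theta,H,h,\mathcal O)$, with $\mathcal O\subset\Delta$ open, such that $J_b\le\varepsilon$ on $\mathcal O$ for all sufficiently small $b$. Let $F(p)$ be the minimum of 1 and of the numbers $\theta+\varepsilon$ over certificates with $p\in\mathcal O$. Put
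$$V_0=F,\qquad V_{n+1}=\min\{F,\min_aPV_n\},\qquad V=\lim_n V_n.$$
The $V_n$ decrease and are upper semicontinuous. Thus $V$ is upper semicontinuous and subharmonic.

**Lemma 3.** *If $V\le v+3\varepsilon$, then some $f\in C''$ has $\bar Q_f\le v+7\varepsilon$.*

*Proof:* The value of $V_n$ at a point involves only finitely many certificates. By semicontinuity and compactness, there are $n\ge1$ and finitely many certificates $(\theta_i,H_i,h_i,\mathcal O_i)$ such that $V_n$, computed from these alone, is less than $v+4\varepsilon$ everywhere. Replace each $H_i$ by their maximum $H$; this only decreases the solutions of (5).

Choose $\delta\in(0,1)$ so that $(\varepsilon+\delta\sup\rho_i)/(1-\delta)\le2\varepsilon$ for all $i$. Then choose $b_1\le1,\ b_2,\dots$ successively so that $b_{i+1}\le\delta b_i^2$ and the corresponding solution $J_i$ is at most $\varepsilon$ on $\mathcal O_i$. Let $W$ be the decreasing limit of
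$$W_0=\min\{1,\min_i(\theta_i+J_i)\},\qquad W_{j+1}=\min\{W_0,\ \varepsilon/n+\min_aPW_j\}.$$
Then $W\le v+5\varepsilon$. Define $f$ as follows, breaking ties in a fixed order.

(a) If $W(p)<W_0(p)$, minimize $PW(p,a)$.

(b) If $W(p)=W_0(p)<1$, take an index $i$ minimizing $\theta_i+J_i(p)$. If $p\in Z(\theta_i,H)$, use a safe decision. Otherwise use a decision attaining the minimum in equation (5) for $J_i$.

(c) If $W(p)=1$, use a fixed decision.

The difference $W-PW$ is $\varepsilon/n$ in case (a), at least $(1-e^{-b_i^2})J_i$ in case (b), and nonnegative in case (c). So under $f$ the process $W(p_t)$ is a bounded supermartingale. Its limit satisfies $EW_\infty\le W(p)$, and these differences have an almost surely finite sum. It suffices to prove that $\bar c\le W_\infty+2\varepsilon$ almost surely on $\{W_\infty<1\}$.

On this event, case (b) holds from some time on, with indices $i(t)$, and $J_{i(t)}(p_t)\to0$. Hence $\theta_{i(t)}$ eventually equals a fixed level $\theta=W_\infty$. We shall use the fact that, for bounded Borel $\phi$, the averages of $\phi(p_t)-P\phi(p_t,a_t)$ tend to zero almost surely.

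If the belief enters $Z(\theta,H)$ after the level has settled, it remains there, and (4) gives $\bar c\le\theta$.

Suppose it does not. For fixed $t_0$ and $\theta$, consider
$$J_{i(t)}(p_t)\exp\sum_{t_0\le j<t}b_{i(j)}\big(\rho_{i(j)}(p_j,a_j)+b_{i(j)}\big),\qquad t\ge t_0.$$
Set this process to zero from the first time at which we are not in case (b), at level $\theta$, and outside $Z(\theta,H)$. By (5) and the minimizing choice of $i(t+1)$, it is a nonnegative supermartingale, hence almost surely bounded. Until it is set to zero, $J_{i(t)}\ge b_{i(t)}^2\ell^{\,b_{i(t)}\nu}$. Taking all $t_0$ and $\theta$ and using (3), we obtain on the paths in question
$$\sum_{t_0\le j<t}b_{i(j)}\big(\rho_{i(j)}(p_j,a_j)+b_{i(j)}\big)\le b_{i(t)}\,\varepsilon t+O(1).$$

Let $i$ be the largest index used infinitely often. At a time $t$ when $i$ is used, the inequality has two consequences. The sum of $\rho_i$ over the earlier uses of $i$ is at most $\varepsilon t+O(1)$, and other indices have been used at most $\delta t+O(1)$ times. In particular, the first use of $i$ after time $T$ occurs by time $T/(1-\delta)+O(1)$. Therefore
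$$\sum_{j<T}\rho_i(p_j,a_j)\le2\varepsilon T+O(1).$$
Since $c\le\theta+\rho_i+h_i-Ph_i$, we get $\bar c\le\theta+2\varepsilon$. ∎

## 4. Choice of an Extremal Scheme

A *pair* $(u,\gamma)$ consists of a labelling $\gamma$ in some scheme and a belief $u$ supported in $\operatorname{dom}\gamma$. It is *full* if $\operatorname{supp}u=\operatorname{dom}\gamma$. We shall prove that every pair satisfies
$$V(u)\le u\gamma+3\varepsilon. \tag{7}$$
By Lemma 2 this gives
$$\int V\,dm\le\int c\,dm+3\varepsilon \tag{8}$$
for all invariant $m$. By Lemma 1 we then have $V\le v+3\varepsilon$, and Theorem 1 follows from Lemma 3.

We shall use several Markov chains of the following kind. The state space is compact and metric, and there are finitely many moves. Each move has a continuous probability and is a continuous map wherever that probability is positive. A *minimal set* is a minimal nonempty compact set closed under the moves of positive probability. Every nonempty compact set closed under these moves contains one.

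**Lemma 4.** *A continuous function whose value is everywhere at least its one-step expectation is constant on each minimal set. An open set that meets every minimal set is reached within a bounded number of steps with probability bounded away from zero, uniformly in the starting point.*

*Proof:* Within a minimal set, the points where the function is least form a compact set closed under moves. This proves the first statement. The points from which the open set cannot be reached also form a compact set closed under moves. This set contains no minimal set, so it is empty. Continuity and compactness give the uniform bounds. ∎

Suppose (7) fails, and let $k$ be the least width for which it does.

The pairs arising from schemes of width at most $k$ form a compact set. Indeed, let $\gamma_n\to\gamma$, with a common domain. The scheme of $\gamma_n$ may be restricted to labellings with values in the range of $\gamma_n$. Number these values. Along a subsequence, the numbered schemes are all the same and the values converge. Allowed decisions remain allowed in the limit, and the arbitrary $\delta$ in the definition shows that the limit is a scheme.

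Among these pairs, first maximize $V(u)-u\gamma$. Among the maximizers, minimize $u\gamma^2=\sum_su(s)\gamma(s)^2$. Call the resulting pairs *extremal*, and let $\mathcal T$ be a scheme of width at most $k$ containing the labelling of one of them.

A move $(a,y)$, with $a$ allowed in $\mathcal T$, updates $u$ by Bayes' rule and replaces $\gamma$ by its successor. Choose $a$ uniformly among the allowed decisions, and $y$ with probability $|uM_{a,y}|$. For each allowed $a$, the expectations of $u\gamma$ and $u\gamma^2$ are unchanged, and that of $V$ does not decrease. Thus the extremal pairs with labellings in $\mathcal T$ form a compact set closed under moves.

Let $X$ be a minimal subset of it. By Lemma 4 the mass that $u$ gives to each label is constant on $X$. In particular $u\gamma$ has a constant value $g$ on $X$, and $V$ has a constant value exceeding $g+3\varepsilon$. Choose $\delta_0\in(0,\varepsilon/2]$ so that $V>g+\delta_0+3\varepsilon$ on $X$.

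Consider the discounted problem restricted to allowed decisions. Its value is continuous on pairs. By the definition of a scheme and the Abelian theorem, it is less than $g+\delta_0$ on $X$ when $\alpha$ is near 1. Equation (2) for this problem gives a continuous function $h_0$ on $X$, with $0\le h_0\le H$ for some $H$, such that at every point some allowed decision satisfies
$$c+Ph_0-h_0<g+\delta_0. \tag{9}$$
Here $P$ acts on pairs. For allowed $a$, let $\sigma(a\mid u,\gamma)$ be proportional to the positive part of the slack in (9). This defines a second chain with continuous probabilities. Let $X_0\subset X$ be a minimal set for it.

*The set $X_0$ contains a full pair.* The second chain has a stationary distribution on $X_0$. Its projection on $\Delta\times A$ is an invariant $m$, and (9) gives $\int c\,dm\le g+\delta_0$. So (8) fails for $m$. By Lemma 2 and the choice of $k$, some belief occurring in $X_0$ has at least $k$ states in its support. The corresponding pair is full.

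Successors of full pairs are full. By minimality, every labelling occurring in $X$ therefore occurs in a full pair.

**Lemma 5.** *If $(u,\gamma_1)$ and $(u,\gamma_2)$ are full pairs in $X$, then $\gamma_1=\gamma_2$.*

*Proof:* The idea is that switching between two different labellings would average the labels and so reduce their second moment. We first divide the states as finely as possible.

A *refinement with $q$ tags* consists of a vector $\beta\in[0,1]^q$, positive weights $\omega_1,\dots,\omega_q$, and a minimal set $X'$ of points $(z,\pi)$. Here $\pi$ maps a subset of $S$ into $\{1,\dots,q\}$, and we require that

- $(z,\beta\circ\pi)\in X$ and $z(\pi=i)=\omega_i$ for all $i$;
- each decision allowed at $\beta\circ\pi$ preserves $\pi$, which moves to its successor as a labelling does.

The values of the labels give one refinement. Take one with $q$ as large as possible. By minimality $X'$ projects onto $X$, and every $\pi$ occurring in $X'$ occurs at a full point. Let $(u,\pi_1)$ and $(u,\pi_2)$ lie above the two given pairs.

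*Step 1: within a tag, the initial state can be forgotten.* Adjoin to $(z,\pi)$ a nonnegative $S\times S$ matrix $\Phi$ with column sums $z$. Let it move by $\Phi\mapsto\Phi M_{a,y}/|zM_{a,y}|$. For $z(s)>0$, let $\varphi(s)$ be column $s$ divided by $z(s)$.

The function $\sum_sz(s)\|\varphi(s)\|_2^2$ is continuous on this compact space. After a move, each new normalized column is an average of old ones. By Jensen's inequality, the expectation of the function therefore does not increase under any allowed decision, and it is unchanged only if that decision preserves $\varphi$. Hence on every minimal set of the enlarged chain, all allowed decisions preserve $\varphi$. By Lemma 4 again, the distribution of $(\pi(s),\varphi(s))$ under $z$ is constant on such a set.

Start at a full point of such a minimal set, and use the values of $(\pi,\varphi)$ as new tags. The closure of the orbit contains a refinement with these tags. By the maximality of $q$, the function $\varphi$ is constant on each tag of $\pi$ at that point.

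Every minimal set of the enlarged chain projects onto $X'$, so it contains a point above $(u,\pi_1)$. Given $\delta>0$, it therefore meets the open set of full points at which $\pi=\pi_1$, $|z-u|<\delta$, and $\varphi$ varies by less than $\delta$ on each tag.

Start from any full $(z,\pi)\in X'$, with $\Phi=\operatorname{diag}(z)$, and stop at the first entrance $T$ into this open set. By Lemma 4, $T$ is almost surely finite. The entry $\Phi_T(s,s')$ is the posterior probability that $s_0=s$ and $s_T=s'$. If $\pi(s)=i$, it vanishes unless $\pi_1(s')=i$. In that case it equals
$$\Pr(s_0=s\mid\text{history})\,u(s')/\omega_i+O(\delta).$$
Taking expectations and dividing by $z(s)$ gives
$$\Pr(s_T=s'\mid s_0=s)=1_{\{\pi_1(s')=i\}}\,u(s')/\omega_i+O(\delta), \tag{10}$$
with constants depending only on $z$ and the weights.

*Step 2: averaging the labels.* Put $\Pi_{ij}=u(\pi_1=i,\ \pi_2=j)/\omega_i$. This is a stochastic matrix with the positive stationary vector $\omega$.

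Consider procedures that take allowed decisions and may also replace the current tagging $\pi_1$ by $\pi_2$, which has the same domain. Call a vector $\beta'$ *attainable* if, for every $\pi$ in $X'$ and every $\delta>0$, some such procedure has Problem 1 cost at most $\beta'(\pi(s))+\delta$ from every $s\in\operatorname{dom}\pi$.

The vector $\beta$ is attainable. The attainable set is closed, and randomization shows that it is convex. If $\beta'$ is attainable, so is $\Pi\beta'$: run Step 1 until $T$, replace $\pi_1$ by $\pi_2$, and continue with a procedure for $\beta'$. The required bound follows from (10) and Fatou's lemma. Thus
$$\bar\beta=\lim_n\frac1n\sum_{j<n}\Pi^j\beta$$
is attainable.

The vector $\bar\beta$ is the $\omega$-average of $\beta$ on each communicating class of $\Pi$. For each $s\in\operatorname{supp}u$, the tags $\pi_1(s)$ and $\pi_2(s)$ belong to the same class, so $\bar\beta\circ\pi_1=\bar\beta\circ\pi_2$. Replacing $\pi_1$ by $\pi_2$ thus leaves the labelling $\bar\beta\circ\pi$ unchanged. It follows that the labellings $\bar\beta\circ\pi$ form a scheme of width at most $k$.

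The pair $(u,\bar\beta\circ\pi_1)$ has the same mean as $(u,\gamma_1)$. If $\gamma_1\ne\gamma_2$, then $\bar\beta\ne\beta$, and its second moment is strictly smaller. This contradicts extremality. ∎

## 5. Construction of a Certificate

Let $\theta$ be the least level with $\theta\ge g+\varepsilon$, and let $Z=Z(\theta,H)$ with $H$ as in Section 4. We shall find a certificate of level $\theta$ whose open set contains a belief $u^*$ occurring in $X_0$. Then $V(u^*)\le\theta+\varepsilon<g+3\varepsilon$, which is the desired contradiction.

Write $\xi=(u,\gamma)$ for points of $X_0$. The symbols $\Pr_\xi$ and $E_\xi$ refer to the chain defined by $\sigma$. A history is *possible from $\xi$* if it has positive probability for this chain. This is an open condition on $\xi$. Put
$$N(\xi)=\{x\in\mathbb R^S:\ xM_w\mathbf 1=0\text{ for all }w\text{ possible from }\xi\},$$
the empty history included. Let $d(\xi,x)$ be the distance, in the norm $|\cdot|$, from $x$ to $\mathbb Ru+N(\xi)$.

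Choose a full $\xi^*=(u^*,\gamma^*)\in X_0$ minimizing $\dim N(\xi)$ among full points. Finitely many histories suffice to define $N=N(\xi^*)$, and they remain possible near $\xi^*$. So $\xi^*$ has a compact neighbourhood $O$ in $X_0$ on which all points are full, the labelling is $\gamma^*$, these histories are possible, and $N(\xi)=N$. Since $N\mathbf 1=0$ and $u\mathbf 1=1$, the function $d$ is continuous on $O\times\mathbb R^S$.

Given $x_0\in\mathbb R^S$, define along a possible history $w$ of length $t$
$$x_t=x_0M_w/|u_0M_w|,\qquad\lambda_t=x_t\mathbf 1,\qquad d_t=d(\xi_t,x_t).$$
Each move maps the subspace $\mathbb Ru+N(\xi)$ into the corresponding subspace at the successor, and $|x_t|$ is a supermartingale. Subtracting from $x_t$ a nearest point of that subspace, we see that $d_t$ is a supermartingale and that
$$E_\xi\big(|\lambda_{t+1}-\lambda_t|\ \big|\ w\big)\le2d_t. \tag{11}$$

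Below, $K<\infty$ and $r\in(0,1)$ denote constants depending only on the objects chosen so far. They may be increased finitely many times.

**Lemma 6.** *For all $\xi\in X_0$, $x_0$ and $t$, we have $E_\xi\sqrt{d_t}\le Kr^t\sqrt{d_0}$.*

*Proof:* First let $\xi\in O$ and $d_0=1$. Subtracting a nearest point changes no $d_t$, so we may assume $|x_0|=1$. We claim that some possible history ends in the interior of $O$ with $d_t<1/2$.

If not, then $d_t\ge1/2$ at every visit to the interior of $O$. There are infinitely many such visits, by Lemma 4. At each of them, $x_t-\lambda_tu_t$ is at distance at least $1/2$ from $N$. So one of the finitely many histories defining $N$, if it occurs next, changes $\lambda_t$ by at least a fixed positive amount. These histories have probabilities bounded away from zero on $O$. By Lévy's zero-one law, $\lambda_t$ almost surely fails to converge. But $\lambda_t$ is a difference of nonnegative supermartingales. This proves the claim.

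The property claimed is open in $(\xi,x_0)$, and these points range over a compact set. Thus from any point of $O$, the value of $d$ is halved within a bounded time with probability bounded away from zero.

Now start anywhere, with $d_0>0$, and first wait for a visit to $O$. We find $n$ and $\delta>0$, independent of the start, such that $d_t/d_0$ leaves $(2^{-1/2},2^{1/2})$ by time $n$ with probability at least $\delta$. Apply the identity
$$\sqrt y=\tfrac12(1+y)-\tfrac12(1-\sqrt y)^2$$
at the exit time truncated at $n$. Since $d_t$ and $\sqrt{d_t}$ are supermartingales,
$$E_\xi\sqrt{d_n}\le\big(1-\tfrac\delta2(1-2^{-1/4})^2\big)\sqrt{d_0}.$$
Iteration proves the lemma. ∎

Let $R_\xi$ be the procedure that computes $\xi_t$ from $\xi$ and the history, and draws $a_t$ from $\sigma(\cdot\mid\xi_t)$. It acts arbitrarily once the history is not possible from $\xi$. Suppose the true prior is $p=(u_0+x_0)/(1+\lambda_0)$ with $x_0\ge0$. On possible histories,
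$$p_t=\frac{u_t+x_t}{1+\lambda_t},\qquad|p_t-u_t|\le2\lambda_t,\qquad \Pr\nolimits_p(w)=\frac{1+\lambda_t}{1+\lambda_0}\Pr\nolimits_\xi(w). \tag{12}$$
Given a possible $w$, the probability that the next step makes the history impossible is
$$\frac{\lambda_t-E_\xi(\lambda_{t+1}\mid w)}{1+\lambda_t}\le2d_t. \tag{13}$$

*Step 1: two kinds of states.* Tucker's theorem [11] states that a subspace of $\mathbb R^S$ and its orthogonal complement contain nonnegative vectors with complementary supports. Apply it to $N+\mathbb R^{\operatorname{dom}\gamma^*}$. Let $B$ be the support of the vector in the subspace; then $B\supset\operatorname{dom}\gamma^*$. The orthogonal vector shows that
$$x(S\setminus B)\le K\,d(\xi,x)\qquad(\xi\in O,\ x\ge0). \tag{14}$$

On the other hand, let $\xi\in O$ and let $x_0\ge0$ be supported in $B$. The coordinates of $u$ on $\operatorname{dom}\gamma^*$ are bounded below on $O$. Hence $x_0\le x'$ for some $x'\in\mathbb Ru+N$ with $|x'|\le K|x_0|$. For $x'$ in place of $x_0$, the sequence $\lambda_t$ is constant and (13) vanishes. So under $R_\xi$ and the prior $p$ only possible histories occur, and $\lambda_t\le K\lambda_0$ always.

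If $\lambda_0$ is below a fixed positive number, (9) and (12) now give, at every history that can occur,
$$E\big[c(p_t,a_t)+h_0(\xi_{t+1})\mid w\big]\le\theta+h_0(\xi_t).$$
Induction on $n$ yields $G_n(p_t)\le h_0(\xi_t)\le H$. Thus, for some $\eta_0\in(0,1)$,
$$\xi\in O,\quad\operatorname{supp}x_0\subset B,\quad\lambda_0\le\eta_0\qquad\Longrightarrow\qquad p\in Z. \tag{15}$$

*Step 2: a small coordinate.* Put $U_t=\operatorname{supp}x_t$. Let $\tau_0$ be the first time at which $\xi_t$ is in the interior of $O$ and $U_t\subset B$. Call $(\xi,U)$ *mortal* if $\tau_0$ is finite with positive probability from it. Successors of a point that is not mortal are not mortal.

For each $U$, the set of $\xi$ for which $(\xi,U)$ is mortal is open. Choose a point lying in as many of these sets as possible. On a small neighbourhood of it the mortal sets $U$ are the same, and for each of them $\tau_0$ occurs within a bounded time with probability bounded away from zero. Lemma 4 therefore gives
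$$\Pr\nolimits_\xi\big(t<\tau_0,\ (\xi_t,U_t)\text{ is mortal}\big)\le Kr^t. \tag{16}$$

Suppose $(\xi_t,U_t)$ is not mortal. By Lemma 4 there is a continuation, of bounded length and with probability bounded below, that ends in the interior of $O$. At its end $x$ has positive mass outside $B$. This mass is at most $Kd_t$, by (14) and the supermartingale property of $d$.

Some of this mass comes from a state $s$ with $x_t(s)>0$, along transitions whose product is bounded below. Moreover $u_t(s)=0$, since at the end of the continuation $u$ has no mass outside $B$. Hence $0<p_t(s)\le Kd_t$, and
$$\ell(p_t)\le Kd_t\qquad\text{whenever }(\xi_t,U_t)\text{ is not mortal}. \tag{17}$$

*Step 3: choice of $h$.* Start at $\xi^*$, and let $T_1,T_2,\dots$ be the times between successive visits to $O$. By Lemma 4, $\Pr_{\xi^*}(T_j>t\mid\text{past})\le Kr^t$. Put $\bar\rho=1+H$. Summing the geometric tail gives, for all $n$ and all $b$ below a constant,
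$$E_{\xi^*}\big[e^{2b\bar\rho(T_j-n)^+}\mid\text{past}\big]\le\exp(2bKr^n). \tag{18}$$
Take $r$ large enough to serve in Lemma 6, (16) and (18). Then fix $n$ so that the constant in (18) satisfies $Kr^n\le\frac12\nu\log(1/r)$.

Within $n+1$ steps after a visit to $O$, the pair $\xi_t$ is full. By (3), the positive coordinates of $u_t$ are then at least some $\zeta>0$. The full pairs of $X$ with this lower bound form a compact set. By Lemma 5, this set projects one-to-one into $\Delta$. Tietze's theorem therefore gives a continuous $h:\Delta\to[0,H]$ with $h(u)=h_0(u,\gamma)$ for all these pairs.

For this $h$ we have $\rho\le\bar\rho$. By (9), (12) and uniform continuity, there is an $\eta\in(0,\eta_0]$ such that
$$\rho(p_t,a_t)=0\quad\text{if }\lambda_t\le\eta\text{ and }O\text{ was visited during }[t-n,t]. \tag{19}$$

*Step 4: the estimate.* Use $R_{\xi^*}$ with the prior $p=(u^*+x_0)/(1+\lambda_0)$, where $x_0\ge0$ and $0<\lambda_0\le\eta(1-r)$. For fixed $\lambda_0$, these priors form a neighbourhood of $u^*$. Let $\tau$ be the first time at which the history is impossible or $\lambda_t>\eta(1-r^{t+1})$. By (15), inequality (6) applies. By (12), $\Pr_p\le2\Pr_{\xi^*}$ on histories with $t<\tau$.

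Given such a history, $\tau=t+1$ requires either an impossible step or an increase of $\lambda$ by more than $\eta(1-r)r^{t+1}$. By (11), (12), (13) and Markov's inequality, its conditional probability is at most a constant times $d_tr^{-t}$. A probability is at most its own square root, and $d_0\le\lambda_0$. Lemma 6 therefore gives
$$\Pr\nolimits_p(\tau=t+1)\le K_\eta\sqrt{\lambda_0}\;r^{t/2},$$
where $K_\eta$ may depend on $\eta$. Since $\Lambda_\tau\le e^{b(\bar\rho+b)\tau}$, we can fix $\lambda_0$ so small that the first term of (6) is at most $\varepsilon/2$ for all small $b$.

It remains to bound the sum in (6). For $t<\tau$, (19) gives
$$\sum_{j<t}\rho(p_j,a_j)\le\bar\rho\sum_{j\le t}(T_j-n)^+.$$
By (18) and the choice of $n$, for small $b$,
$$E_{\xi^*}[\Lambda_t^2;\ t<\tau]\le r^{-2b\nu t}.$$
If $4b\nu\le1$, Jensen's inequality and Lemma 6 give
$$E_{\xi^*}(Kd_t)^{2b\nu}\le Kr^{4b\nu t}.$$
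Separate the mortal from the other histories, and use (16), (17) and the Cauchy–Schwarz inequality. This gives
$$E_p\big[\Lambda_t\,\ell(p_t)^{b\nu};\ t<\tau\wedge\tau_0\big]\le Kr^te^{b(\bar\rho+b)t}+Kr^{b\nu t}.$$
The sum over $t$ is $O(1/b)$. The second term of (6) is thus $O(b)$, uniformly on the neighbourhood.

Hence $J_b\le\varepsilon$ on a neighbourhood of $u^*$ for all small $b$, and we have the required certificate. This proves (7). Lemma 3, with $\varepsilon/7$ in place of $\varepsilon$, and the inequality $Q_R\ge v$ complete the proof of Theorem 1. ∎

## 6. Ratios of Expected Costs

Let $c'$ and $c''$ be two positive cost functions, continuous in the decision, and put
$$\psi_R(p)=\limsup_{T\to\infty}\frac{\sum_{t<T}Ec'(p_t,a_t)}{\sum_{t<T}Ec''(p_t,a_t)}.$$
Derman [5, Theorem 3] treated this criterion for completely observed irreducible systems. His argument, combined with Theorem 1, gives the following.

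**Theorem 2.** *For every prior $p$ and every $\varepsilon>0$, some $f\in C''$ satisfies $\psi_f(p)\le\inf_{R\in C}\psi_R(p)+\varepsilon$.*

*Proof:* Put $\lambda=\inf_R\psi_R(p)+\varepsilon/2$. For the cost $c'-\lambda c''$, some procedure has $Q_R(p)\le0$. After an affine change of scale, Theorem 1 gives an $f\in C''$ with $Q_f(p)\le\frac\varepsilon2\min c''$ for this cost. The denominator of $\psi_f$ is at least $T\min c''$, so $\psi_f(p)\le\lambda+\varepsilon/2$. ∎
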